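\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{The set of Ishii solutions of a Hamilton-Jacobi-Bellman equation
with a codimension one discontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discounted Hamilton-Jacobi-Bellman equation in $\R^N$ whose dynamics and costs,
possibly unbounded, jump across a hyperplane. Between its minimal and maximal Ishii solutions,
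Chasseigne, Reis and Sastre-Gomez built value functions $U^\eta$ by bounding the singular dynamics
with a constant $\eta$. We determine what else lies in between. We assume convexity,
controllability, nonnegative costs which dominate the dynamics, and a localization condition which
is automatic for bounded data. Then the Ishii solutions bounded from below are exactly the
functions $U^\eta$, where $\eta$ is now a Borel function on the hyperplane. Smooth functions $\eta$
give a dense subset, but continuous ones do not suffice in general. For $N\geq2$, the set of these
solutions is either a single point or homeomorphic to the Hilbert cube. In the second case, on some
ball of the hyperplane, every small Lipschitz perturbation of a certain smooth function is the
trace of a solution. We also prove that $U^\eta$ tends to the maximal solution as $\eta\to0$,
without compactness of the control sets.
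\end{abstract}

%==================================================
\section{Introduction}
%==================================================

Soon after Crandall and Lions introduced viscosity solutions \cite{CL}, Ishii \cite{Ishii}
extended the definition to discontinuous Hamiltonians. His notion is very stable, but it does not
give uniqueness, even when the discontinuity is a hyperplane. Most later work, for which we refer
to the book \cite{BC}, adds a condition on the interface in order to select one solution. Here we
keep all the solutions and describe the set that they form.

\medskip
\noindent\textsc{The two-domain problem} ---
Write $x=(x',x_N)$, $\Omega_1=\{x_N>0\}$, $\Omega_2=\{x_N<0\}$ and $\H=\{x_N=0\}$. Given
$\lambda>0$, dynamics $b_i$ and costs $l_i$, let
$$H_i(x,r,p)=\sup_{\alpha\in A_i}\big\{\lambda r-b_i(x,\alpha)\cdot p-l_i(x,\alpha)\big\}.$$
The Ishii problem is
\begin{equation}\label{ishii}
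\begin{cases}
H_i(x,u,Du)=0 &\text{in }\Omega_i,\quad i=1,2,\\
\min\{H_1,H_2\}(x,u,Du)\leq0 &\text{on }\H,\\
\max\{H_1,H_2\}(x,u,Du)\geq0 &\text{on }\H.
\end{cases}
\end{equation}
A trajectory can slide along $\H$ by combining a dynamic from each side. The combination is
\textbf{regular} if neither dynamic points into its own half-space, and \textbf{singular}
otherwise. For bounded data, Barles, Briani and Chasseigne \cite{BBC} proved that allowing all
combinations gives the minimal solution $U^-$ of \eqref{ishii}, and that allowing only the regular
ones gives the maximal solution $U^+$.

\medskip
\noindent\textsc{Intermediate solutions} ---
The structure of the solutions is described completely in \cite[Section 5]{BBC} when $N=1$. In any
dimension, Imbert and Monneau \cite{IM1,IM2} identified $U^-$ and $U^+$ as the flux-limited
solutions associated with two explicit flux limiters, see also \cite{BBCI}. Limiters lying between
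these two produce further Ishii solutions.

Our starting point is the paper of Chasseigne, Reis and Sastre-Gomez \cite{CRS}. They treat
unbounded control sets, and they obtain intermediate solutions without changing any dynamic or
cost. Given a number $\eta>0$, they admit on $\H$ only the controls such that
\begin{equation}\label{eta}
b_1\cdot e_N\leq\eta,\qquad b_2\cdot e_N\geq-\eta .
\end{equation}
The resulting value function $U^\eta$ solves \eqref{ishii} and tends to $U^-$ as $\eta\to\infty$.
They prove that $U^\eta\to U^+$ as $\eta\to0$ for compact control sets, and leave the unbounded
case open.

This construction raises two questions. Nothing forces $\eta$ to be the same at all points of $\H$:
do we get \emph{every} Ishii solution by letting it vary? And the $U^\eta$ form a path from $U^+$
to $U^-$: what does the set containing this path look like? For $N\geq2$ we know of no earlier
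answer to either question.

\medskip
\noindent\textsc{Main results of the paper} ---
We work under hypotheses (H1)--(H3) of Section~\ref{sec:hyp}, which cover the bounded setting of
\cite{BBC} and allow unbounded controls. Let $\Sol$ be the set of continuous solutions of
\eqref{ishii} which are bounded from below, with the topology of locally uniform convergence. We
call \textbf{threshold} a Borel function $\eta:\H\to[0,\infty]$, and define $U^\eta$ by imposing
\eqref{eta} with $\eta(x)$ at the point $x$. The first result is
(Theorems~\ref{thm:dense} and~\ref{thm:borel}):

\smallskip
\noindent\textit{The elements of $\Sol$ are exactly the value functions $U^\eta$. Those given by
smooth, compactly supported thresholds are dense in $\Sol$.}

\smallskip
\noindent Continuous thresholds are not enough in general, as we show in Section~\ref{sec:ex}. The
second result says that uniqueness cannot fail only a little
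(Theorems~\ref{thm:free} and~\ref{thm:cube}):

\smallskip
\noindent\textit{If $N\geq2$ and $U^-\neq U^+$, then $\Sol$ is homeomorphic to the Hilbert cube
$[0,1]^{\mathbb N}$. Moreover there are a ball $\Delta\subset\H$ and a smooth function $\phi$ such
that every small Lipschitz perturbation of $\phi$ is the trace on $\Delta$ of an element of
$\Sol$.}

\smallskip
\noindent No nondegeneracy is required besides $U^-\neq U^+$. Finally, $U^\eta$ depends
continuously on the continuous threshold $\eta$ (Corollary~\ref{cor:cont}). In particular
$U^\eta\to U^+$ as $\eta\to0$, which answers the question of \cite{CRS} under (H1)--(H3).

The density statement comes from letting the threshold depend on the unknown, as in the
penalization of an obstacle problem. The exact representation uses a threshold carried by countably
many curves. For the topological statement, we charge a toll for singular controls and show that
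two tolls oscillating quickly in opposite phases cannot produce the same solution. We then apply
Toru\'nczyk's characterization of the Hilbert cube \cite{Tor}.

A toll is a particular flux limiter in the sense of \cite{IM1}. Limiters were used as controls, on
the line and depending on time, by Cardaliaguet and Souganidis \cite{CS}. The question of the
topology of a set of solutions goes back to Aronszajn's work on ordinary differential equations
\cite{Aro}. Sections~\ref{sec:opt} and~\ref{sec:comp} mostly adapt ideas of \cite{BBC,CRS}, with
proofs since our hypotheses differ. The main results are in Sections~\ref{sec:rep}
and~\ref{sec:shape}.

\tableofcontents

%==================================================
\section{Preliminaries}
%==================================================

\subsection{Main assumptions}\label{sec:hyp}

Each $A_i$ is a closed subset of $\R^d$ or a compact metric space. The following hypotheses are in
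force in the whole paper, for $i=1,2$.
\begin{enumerate}
\item[(H1)] The functions $b_i:\R^N\times A_i\to\R^N$ and $l_i:\R^N\times A_i\to[0,\infty)$ are
continuous. If $A_i$ is not compact, then $l_i/(1+|b_i|)\to\infty$ as $|\alpha|\to\infty$, locally
uniformly in $x$.
\item[(H2)] The sets $E_i(x)=\{(b_i(x,\alpha),c):\alpha\in A_i,\ c\geq l_i(x,\alpha)\}$ are convex.
For each compact $K$ there are $\delta,M>0$ such that $\overline{B_\delta(0)}\times\{M\}\subset
E_i(x)$ for $x\in K$.
\end{enumerate}
A control with $b_i(x,\alpha)=0$ is a \textbf{rest control} at $x$. Let
$$\ell(x)=\max_{i:\,x\in\overline\Omega_i}\ \min\{l_i(x,\alpha):b_i(x,\alpha)=0\}.$$
This function is locally bounded by (H2).
\begin{enumerate}
\item[(H3)] There is $\psi\in C^1(\R^N)$ such that $\psi\leq-1$, $H_i(x,\psi,D\psi)\leq0$ in
$\overline\Omega_i$, and, as $|x|\to\infty$, $\psi(x)\to-\infty$ and $\ell(x)=o(|\psi(x)|)$.
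\end{enumerate}
Costs bounded from below can be made nonnegative by adding a constant. Hypothesis (H3) is the
localization device of \cite{BBC} and \cite[Section 6]{CRS}. If $b_i$ and $l_i$ are bounded, it
holds with $\psi=-C-(1+|x|^2)^{1/2}$ and $C$ large.

We shall use two consequences of (H1), for $x$ in a compact set. First, for any $C$, the controls
satisfying $l_i\leq C(1+|b_i|)$ stay in a compact set. Second, for any $\kappa>0$,
\begin{equation}\label{superlin}
|b_i|\leq\kappa\, l_i+C_\kappa .
\end{equation}

\subsection{The control problem}

Let $A=A_1\times A_2\times[0,1]$ and $a=(\alpha_1,\alpha_2,\mu)\in A$. We set $(b,l)=(b_i,l_i)$ in
$\Omega_i$, and
$$(b,l)(x,a)=\mu\,(b_1,l_1)(x,\alpha_1)+(1-\mu)\,(b_2,l_2)(x,\alpha_2)\quad\text{on }\H .$$
For $x\in\H$, let $A_0(x)=\{a:b(x,a)\cdot e_N=0\}$. Writing $\nu_i=b_i(x,\alpha_i)\cdot e_N$, we
define the \textbf{pull} of $a$ at $x\in\H$ by
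$$\rho(x,a)=\max\{0,\nu_1,-\nu_2\}.$$
Thus $a$ is regular when $\rho=0$, and \eqref{eta} reads $\rho\leq\eta$.

A \textbf{trajectory} is a pair $(X,a)$, with $X$ locally Lipschitz and $a$ measurable and locally
bounded, such that $\dot X=b(X,a)$ a.e. Then $a(t)\in A_0(X(t))$ for a.e.\ $t$ such that
$X(t)\in\H$. The trajectory is regular if $a(t)$ is regular for a.e.\ such $t$. Measurable controls
will be obtained from the selection theorem for maps with nonempty closed values and measurable
graph \cite[Chapter 8]{AF}.

Three operations on controls are used repeatedly.
\begin{itemize}
\item \textbf{Mixing.} By (H2), a convex combination of the velocities of two controls is the
velocity of a control, whose cost is at most the same combination of the costs. This holds in
$A_i$. It also holds in $A$ at points of $\H$, where the new pull is at most the larger of the two
pulls.
\item \textbf{Slowing down.} Mixing $\alpha_1$ and $\alpha_2$ with rest controls, with weight $t$
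and the same $\mu$, multiplies $b$ and $\rho$ by $1-t$. It raises $l$ by at most $tM$.
\item \textbf{Sliding.} If $\nu_1\nu_2<0$ at $x\in\H$, the feedback $\mu=\nu_2/(\nu_2-\nu_1)$
defines a continuous tangent vector field near $x$. Peano's theorem gives, for a short time, a
$C^1$ trajectory in $\H$ with constant $\alpha_1,\alpha_2$.
\end{itemize}

Besides thresholds we need \textbf{tolls}, that is, continuous functions $\tau:\H\to[0,\infty)$. A
\textbf{penalty} is a function $\sigma(x,a)$ which vanishes for $x\notin\H$ and has on $\H$ one of
the two forms
$$\sigma=\begin{cases}0&\text{if }\rho\leq\eta(x),\\+\infty&\text{otherwise,}\end{cases}
\qquad\text{or}\qquad
\sigma=\begin{cases}0&\text{if }\rho=0,\\ \tau(x)&\text{otherwise.}\end{cases}$$
It is \textbf{of continuous type} if it comes from a toll or from a finite continuous threshold.
Its value function is
$$W^\sigma(x)=\inf_{X(0)=x}\int_0^\infty(l+\sigma)(X,a)\,e^{-\lambda t}dt .$$
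We write $U^\eta$ in the first case and $V^\tau$ in the second. Then $U^+=U^0$ and
$U^-=U^\infty=V^0$. Since trajectories can be shifted and concatenated, $W^\sigma$ satisfies the
dynamic programming principle.

\subsection{Hamiltonians}

For $x\in\H$, $q\in\R^{N-1}$ and $\eta\in[0,\infty]$, let
$$H_T^\eta(x,r,q)=\sup\big\{\lambda r-b(x,a)\cdot(q,0)-l(x,a):a\in A_0(x),\ \rho(x,a)\leq\eta\big\}$$
and $H_T=H_T^\infty$. Let $H_1^\eta$ and $H_2^\eta$ be defined like $H_1$ and $H_2$, under the
constraints $\nu_1\leq\eta$ and $\nu_2\geq-\eta$ respectively. All these Hamiltonians are convex in
the gradient variable, and locally $H_i\geq\lambda r+\delta|p|-M$.

\begin{lemma}\label{lem:ham}
The functions $H_i^\eta$ and $H_T^\eta$ are jointly continuous in all their variables, including
$\eta\in[0,\infty)$. On each compact set they coincide with $H_i$ and $H_T$ for large $\eta$.
Moreover, for $\eta\in[0,\infty]$,
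\begin{equation}\label{minmax}
H_T^\eta(x,r,q)=\min_{s\in\R}\ \max_{i=1,2}H_i^\eta\big(x,r,(q,s)\big).
\end{equation}
\end{lemma}

\begin{proof}
Rest controls are always allowed, so only the controls with $l_i\leq M+|p||b_i|$ matter in
$H_i^\eta$. Locally they form a compact set. Hence $H_i^\eta$ is upper semi-continuous, and equal
to $H_i$ for large $\eta$. By mixing with the velocity $-\delta e_N$ for $i=1$ and $\delta e_N$ for
$i=2$, the constraint can be made strict without changing the supremum. This gives lower
semi-continuity. The same two velocities give
\begin{equation}\label{coer}
H_1^\eta\geq\lambda r+\delta s-M,\qquad H_2^\eta\geq\lambda r-\delta s-M .
\end{equation}
So the minimum in \eqref{minmax} is attained in a locally bounded range of $s$, independent of
$\eta$, and it only remains to prove this formula.

The inequality $\leq$ is clear. Conversely, let $\Phi(\nu)$ be the supremum of
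$\lambda r-b\cdot(q,0)-l$ over the $a\in A$ with $\rho\leq\eta$ and $b\cdot e_N=\nu$. The function
$\Phi$ is concave by mixing, and finite on $[-\delta,\delta]$. So there is $s$ such that
$\Phi(\nu)-s\nu\leq\Phi(0)=H_T^\eta(x,r,q)$ for all $\nu$. Taking $\mu\in\{0,1\}$, with a rest
control on the unused side, we get $H_i^\eta(x,r,(q,s))\leq\Phi(0)$ for $i=1,2$.
\end{proof}

To a penalty $\sigma$ we associate the tangential Hamiltonian
$$G^\sigma(x,r,q)=\sup_{a\in A_0(x)}\big\{\lambda r-b\cdot(q,0)-l-\sigma\big\}.$$
It equals $H_T^{\eta(x)}$ for a threshold and $\max\{H_T^0,H_T-\tau(x)\}$ for a toll. It is
continuous if $\sigma$ is of continuous type.

\subsection{Viscosity solutions}

Sub and supersolutions of \eqref{ishii} are understood in the viscosity sense, with test functions
in $C^1(\R^N)$, and are taken continuous. By coercivity, subsolutions are locally Lipschitz.

For a locally Lipschitz function $w$, we denote by $D'w$ the gradient of its trace on $\H$. We
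abbreviate $H_i[w]=H_i(x,w,Dw)$, and $G[w]=G(x,w,D'w)$ for a tangential Hamiltonian $G$. On $\H$,
``a.e.''\ refers to the $(N-1)$-dimensional measure. When $N=1$ it means ``at the origin'', and
there is no variable $q$.

Recall that for a continuous Hamiltonian, convex in the gradient, and a locally Lipschitz function,
three forms of the subsolution inequality are equivalent: in the viscosity sense, almost
everywhere, and for all elements of Clarke's generalized gradient \cite{BCD,CLSW}. In particular
the a.e.\ inequality is preserved by locally uniform limits.

\begin{definition}
Let $\sigma$ be a penalty.
\begin{enumerate}
\item[$(i)$] A locally Lipschitz function $w$ is a \textbf{$\sigma$-subsolution} in an open set $O$
if $H_i[w]\leq0$ a.e.\ in $O\cap\Omega_i$ and $G^\sigma[w]\leq0$ a.e.\ on $O\cap\H$.
\item[$(ii)$] A continuous function $v\geq0$ is \textbf{$\sigma$-superoptimal} if, for every $x$
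and $\gamma>0$, some trajectory starting from $x$ satisfies
\begin{equation}\label{super}
\int_0^t(l+\sigma)e^{-\lambda s}ds+e^{-\lambda t}v(X(t))\leq v(x)+\gamma
\quad\text{for all }t\geq0 .
\end{equation}
\end{enumerate}
\end{definition}
When $\sigma\equiv0$, so that $G^\sigma=H_T$, we speak of $0$-subsolutions and $0$-superoptimal
functions. By \eqref{minmax}, $\psi$ is a $0$-subsolution, hence a $\sigma$-subsolution for every
$\sigma$.

%==================================================
\section{Optimality principles}\label{sec:opt}
%==================================================

\subsection{Subsolutions}

If $s\mapsto w(x+s\xi)$ is differentiable at $s=0$, we denote its derivative by $\partial_\xi w(x)$.

\begin{lemma}\label{lem:chain}
Let $\sigma$ be of continuous type and let $w$ be a $\sigma$-subsolution in $O$. Let $x\in O$ and
$a\in A$, with $a\in A_0(x)$ if $x\in\H$. Then
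$\lambda w(x)-\partial_{b(x,a)}w(x)\leq(l+\sigma)(x,a)$ whenever the derivative exists. Hence,
along any trajectory,
$$\lambda w(X)-\frac{d}{dt}w(X)\leq(l+\sigma)(X,a)\quad\text{for a.e. }t\text{ such that }X(t)\in O.$$
\end{lemma}

\begin{proof}
The derivative equals $b(x,a)\cdot p$ for some $p$ in the generalized gradient of $w$ at $x$, or of
its trace if $x\in\H$. The subsolution inequality holds for this $p$, which gives the first claim.
If $X$ and $w\circ X$ are differentiable at $t$, then $(w\circ X)'(t)=\partial_{\dot X(t)}w(X(t))$
because $w$ is locally Lipschitz. This gives the second claim.
\end{proof}

Applying this to $\psi$, we obtain along any trajectory
\begin{equation}\label{tail}
e^{-\lambda t}|\psi(X(t))|\leq|\psi(X(0))|+\int_0^tl\,e^{-\lambda s}ds .
\end{equation}
Thus a trajectory of bounded cost cannot escape to infinity in finite time. It also satisfies
$e^{-\lambda t}f(X(t))\to0$ as $t\to\infty$, for every locally bounded $f=o(|\psi|)$. Taking
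$f=\ell$, we see that $W^\sigma$ is unchanged if we only use trajectories which end up at rest, and
are therefore globally Lipschitz as in \cite{CRS}.

\begin{proposition}\label{prop:sub}
For a locally Lipschitz function $w$, the following are equivalent:
\begin{enumerate}
\item[$(i)$] $w$ is a subsolution of \eqref{ishii};
\item[$(ii)$] $H_i[w]\leq0$ a.e.\ in $\Omega_i$ and $H_T^0[w]\leq0$ a.e.\ on $\H$;
\item[$(iii)$] $w(X(0))\leq\int_0^tl\,e^{-\lambda s}ds+e^{-\lambda t}w(X(t))$ for all regular
trajectories and all $t\geq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)\Rightarrow(ii)$. Only the inequality on $\H$ needs a proof. Let $w|_\H-\phi$ have a strict
local maximum at $x$, put $q=D'\phi(x)$, and suppose that $H_T^0(x,w(x),q)>0$. In the variable
$s=p_N$, $H_1^0$ is nondecreasing and $H_2^0$ is nonincreasing. By \eqref{coer} they take the same
value at some $(q,s)$, and this value is positive by \eqref{minmax}.

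The function $w(y)-\phi(y')-sy_N-y_N^2/\e$ has local maximum points $y^\e\to x$. Let $\e$ be small.
If $y^\e_N\geq0$, the monotonicity and continuity of $H_1^0$ show that $H_1\geq H_1^0>0$ on the
test function at $y^\e$. Likewise $H_2>0$ if $y^\e_N\leq0$. In all cases this contradicts $(i)$.

$(ii)\Rightarrow(iii)$ is Lemma~\ref{lem:chain} with $\eta=0$.

$(iii)\Rightarrow(i)$. In $\Omega_i$ this is the usual argument with constant controls. Let
$w-\phi$ have a local maximum, equal to $0$, at $x\in\H$, and suppose that $H_1$ and $H_2$ are both
positive on $\phi$ at $x$. Choose $\alpha_i$ such that $\lambda\phi-b_i\cdot D\phi-l_i>0$ at $x$.
By mixing we may assume $\nu_i\neq0$. If $\nu_1>0$, the constant control $\alpha_1$ drives $x$ into
$\Omega_1$. If $\nu_2<0$, then $\alpha_2$ drives it into $\Omega_2$. Otherwise $\nu_1<0<\nu_2$ and
we slide. In each case we get a regular trajectory with $\lambda\phi(X)-\frac d{dt}\phi(X)>l$ for
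small $t>0$, which contradicts $(iii)$.
\end{proof}

\subsection{Supersolutions}

\begin{proposition}\label{prop:super}
Let $u\in\Sol$. From every $x\in\R^N$ starts a trajectory such that
\begin{equation}\label{calib}
\lambda u(X)-\frac d{dt}u(X)\geq l(X,a)\quad\text{for a.e. }t>0 .
\end{equation}
In particular $u$ is $0$-superoptimal. Moreover $0\leq U^-\leq u\leq U^+\leq\ell/\lambda$, and
$\Sol$ is compact.
\end{proposition}

\begin{proof}
We use the following result \cite[Chapter 4, Theorem 6.1]{CLSW}. Let $F$ be an upper
semi-continuous map with nonempty compact convex values and linear growth, and let $\varphi$ be
continuous. Assume that $\min_{\xi\in F(z)}p\cdot\xi\leq0$ for all $z$ in an open set $O$ and all
proximal subgradients $p$ of $\varphi$ at $z$. Then from each $z_0\in O$ starts a solution of
$\dot z\in F(z)$ such that $\varphi(z(t))\leq\varphi(z_0)$ as long as it stays in $O$. By
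restarting at the times $k2^{-j}$ and letting $j\to\infty$, using the compactness of the set of
solutions, we may assume that $\varphi(z(t))$ is nonincreasing.

Fix $n>|x|$. Since $u$ is Lipschitz on $B_{n+1}(0)$, the suprema defining the $H_i$ at its
subgradients are attained in fixed compact sets $A_i'$. Let $F_0(y)$ be the convex hull of the
points $(b_i,l_i)(y,\alpha)$ with $\alpha\in A_i'$ and $y\in\overline\Omega_i$. The supersolution
inequality says that $\min_{(\xi,c)\in F_0(y)}(p\cdot\xi+c)\leq\lambda u(y)$ for these subgradients
$p$. We can therefore apply the above result, for $y\in B_{n+1}(0)$, to
$$\varphi(t,y,z)=e^{-\lambda t}u(y)+z,\qquad
F(t,y,z)=\{(1,\xi,e^{-\lambda t}c):(\xi,c)\in F_0(y)\},$$
with $F$ truncated outside the region of interest. Until $X$ leaves $B_n(0)$, we get
$(\dot X,c)\in F_0(X)$ and $\lambda u(X)-\frac d{dt}u(X)\geq c$. By (H2) and measurable selection,
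there is a control with $b(X,a)=\dot X$ and $l(X,a)\leq c$. The costs $l_1,l_2$ involved can be
taken bounded, so this control is bounded by (H1).

We continue in the same way in $B_{n+1}(0)$, and so on. The discounted cost on $[0,t]$ is at most
$u(x)+|\inf u|$, so the exit times tend to infinity by \eqref{tail}. This proves \eqref{calib}.
Integrating on $[0,\infty)$ gives $u\geq U^-\geq0$.

Proposition~\ref{prop:sub}$(iii)$, applied to trajectories at rest, gives $u\leq\ell/\lambda$.
Applied to regular trajectories of finite cost, together with \eqref{tail}, it then gives
$u\leq U^+$. Resting also gives $U^+\leq\ell/\lambda$. Finally $\delta|Du|\leq M$ locally, and
$\Sol$ is closed by the stability of viscosity solutions. Hence $\Sol$ is compact.
\end{proof}

%==================================================
\section{Comparison results and value functions}\label{sec:comp}
%==================================================

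\subsection{Local comparison result}

\begin{lemma}\label{lem:lcr}
Let $\sigma$ be of continuous type, let $v$ be $\sigma$-superoptimal and let $w$ be a
$\sigma$-subsolution near $x$. If $w-v$ has a local maximum at $x$, then $w(x)\leq v(x)$.
\end{lemma}

\begin{proof}
Suppose that $m=w(x)-v(x)>0$. Take a small ball $\overline{B_R(x)}$ near which $w$ is a
$\sigma$-subsolution and on which $w-v\leq m$. For $\gamma\leq1$, consider a trajectory satisfying
\eqref{super}. Let $t$ be the minimum of $1$ and of its exit time from the ball. If $t<1$, then
\eqref{superlin} gives $R\leq\kappa e^\lambda(v(x)+1)+C_\kappa t$. Choosing $\kappa$ small, we see
that $t\geq t_0>0$ with $t_0$ independent of $\gamma$. By Lemma~\ref{lem:chain} and \eqref{super},
$$m\leq\gamma+e^{-\lambda t}(w-v)(X(t))\leq\gamma+e^{-\lambda t_0}m .$$
This is impossible for small $\gamma$.
\end{proof}

\subsection{Value functions are solutions of the Ishii problem}

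\begin{proposition}\label{prop:value}
For every penalty $\sigma$, the function $W^\sigma$ belongs to $\Sol$ and is
$\sigma$-superoptimal. If $\sigma$ is of continuous type, then $W^\sigma$ is a
$\sigma$-subsolution in $\R^N$.
\end{proposition}

\begin{proof}
Write $W=W^\sigma$. Regular controls are not penalized, so $0\leq W\leq\ell/\lambda$ and, by
dynamic programming, $W$ satisfies the inequality in Proposition~\ref{prop:sub}$(iii)$. A segment
can be travelled at speed $\delta$ by a regular trajectory with $l\leq M$. Indeed, either it meets
$\H$ at most once, or it lies in $\H$ and we take $\mu=1$ and a rest control $\alpha_2$. Hence $W$
is locally Lipschitz, and it is a subsolution of \eqref{ishii}.

Any $\gamma$-optimal trajectory satisfies \eqref{super}. So $W$ is $\sigma$-superoptimal, and a
fortiori $0$-superoptimal. Suppose that a test function $\phi$ touches $W$ from below at $x$ and
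violates the supersolution inequality. By \eqref{minmax}, $\phi+\e$ is then a $0$-subsolution near
$x$ for small $\e>0$, which contradicts Lemma~\ref{lem:lcr}. Thus $W\in\Sol$.

Let now $\sigma$ be of continuous type, let $W|_\H$ be differentiable at $x$, and let
$a\in A_0(x)$ with $\sigma(x,a)<\infty$. We must show that
$\lambda W-b\cdot(D'W,0)\leq l+\sigma$ at $x$. Unless $\nu_1>0>\nu_2$, either $a$ is regular, or
$\mu\in\{0,1\}$ and $a$ becomes regular when the unused component is replaced by a rest control.
The inequality then follows from Proposition~\ref{prop:sub} and Lemma~\ref{lem:chain}. If
$\nu_1>0>\nu_2$, we slide from $x$. In the case of a threshold we first slow down slightly, so that
$\rho<\eta$ near $x$. We conclude by differentiating the dynamic programming inequality at $t=0$,
and letting the slowing parameter tend to $0$.
\end{proof}

\subsection{Global comparison result}

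\begin{proposition}\label{prop:gcr}
For each $\beta\in(0,1)$ there is an open ball $B^\beta$ with the following property. Let
$w,v\in\Sol$ and $c\geq0$. Let $\sigma$ be of continuous type, with $v$ being
$\sigma$-superoptimal. If
$$G^\sigma[w]\leq\lambda c\quad\text{a.e. on }\H\cap B^\beta\cap\{w>v+c\},$$
then $w\leq v+c+\beta(\ell/\lambda+|\psi|)$ in $\R^N$. In particular, if the assumption holds on
the whole of $\H\cap\{w>v+c\}$, then $w\leq v+c$.
\end{proposition}

\begin{proof}
Choose $B^\beta$ outside which $\ell/\lambda+\beta\psi<0$, and let $z=(1-\beta)w+\beta\psi-c$. We
have $z\leq w-c$ everywhere and $z<0\leq v$ outside $B^\beta$. If $z-v$ is positive somewhere, it
thus has a positive maximum in the open set $B^\beta\cap\{w>v+c\}$. By convexity $z$ is a
$\sigma$-subsolution in this set, which contradicts Lemma~\ref{lem:lcr}. So $z\leq v$, and the
estimate follows since $w\leq\ell/\lambda$.
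\end{proof}

Two special cases will be useful. Two elements of $\Sol$ with the same trace on $\H$ coincide. And
for $\sigma$ of continuous type, $W^\sigma$ is the largest $\sigma$-subsolution in $\Sol$.

\begin{corollary}\label{cor:cont}
The maps $\eta\mapsto U^\eta$ and $\tau\mapsto V^\tau$ are continuous from $C(\H;[0,\infty))$ to
$\Sol$, for locally uniform convergence. In particular $U^\eta\to U^+$ as $\eta\to0$. Moreover
$V^{\tau_n}\to U^+$ if $\min_K\tau_n\to\infty$ for every compact $K\subset\H$.
\end{corollary}

\begin{proof}
Fix $\beta$ and $c>0$. The elements of $\Sol$ and their gradients are uniformly bounded on
$B^\beta$. Let $\sigma_n$ and $\sigma$ be associated with a convergent sequence of thresholds, or
of tolls, and with its limit. By Lemma~\ref{lem:ham}, for large $n$ we have
$|G^{\sigma_n}[w]-G^\sigma[w]|\leq\lambda c$ a.e.\ on $\H\cap B^\beta$, for all $w\in\Sol$. We
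apply Proposition~\ref{prop:gcr} to $(w,v)=(W^{\sigma_n},W^\sigma)$ and to the reversed pair, and
obtain $|W^{\sigma_n}-W^\sigma|\leq c+\beta(\ell/\lambda+|\psi|)$. This proves the continuity.

If $\tau_n\to\infty$, then $G^{\sigma_n}[U^+]=H_T^0[U^+]\leq0$ on $\H\cap B^\beta$ for large $n$.
We apply the proposition to $(U^+,V^{\tau_n})$ and recall that $V^{\tau_n}\leq U^+$.
\end{proof}

%==================================================
\section{Every Ishii solution is a value function}\label{sec:rep}
%==================================================

\subsection{Continuous thresholds}

To steer a value function towards a target $g$, we allow singular controls where it lies above $g$
and discourage them where it lies below.

\begin{proposition}\label{prop:pen}
For $g\in C(\R^N)$ and $k>0$, each of the equations
$$v=U^{k(v-g)^+},\qquad v=V^{k(g-v)^+}$$
has a unique solution in $\Sol$, denoted by $P_kg$ and $Q_kg$ respectively. Both depend
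continuously on $(k,g)$. If $k_n\to\infty$ and $g_n\to u\in\Sol$ locally uniformly, then
$P_{k_n}g_n\to u$ and $Q_{k_n}g_n\to u$.
\end{proposition}

\begin{proof}
We treat both equations together, writing them as $v=W^{\sigma(v)}$. By Corollary~\ref{cor:cont},
$v\mapsto W^{\sigma(v)}$ maps $C(\R^N)$ continuously into the compact set $\Sol$. The
Schauder-Tychonoff theorem gives a fixed point.

Let $v,w$ be two fixed points. On $\H\cap\{w>v\}$ we have $\sigma(v)\geq\sigma(w)$, so that
$G^{\sigma(v)}[w]\leq G^{\sigma(w)}[w]\leq0$. Proposition~\ref{prop:gcr} gives $w\leq v$, and
uniqueness follows by symmetry. Continuity in $(k,g)$ follows from uniqueness, the compactness of
$\Sol$ and Corollary~\ref{cor:cont}.

Let $v_n$ be the solution for $(k_n,g_n)$, with penalty $\sigma_n$. Fix $\beta$ and $c>0$, and take
$n$ so large that $|g_n-u|\leq c/2$ on $B^\beta$.

On $\H\cap B^\beta\cap\{u>v_n+c\}$, the threshold is $0$, respectively the toll is at least
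$k_nc/2$. So for large $n$ we have $G^{\sigma_n}[u]=H_T^0[u]\leq0$ there.

On $\H\cap B^\beta\cap\{v_n>u+c\}$, the threshold is at least $k_nc/2$, respectively the toll is
$0$. So for large $n$ we have $H_T[v_n]=G^{\sigma_n}[v_n]\leq0$ there.

Since $v_n$ is $\sigma_n$-superoptimal and $u$ is $0$-superoptimal, Proposition~\ref{prop:gcr}
yields $|v_n-u|\leq c+\beta(\ell/\lambda+|\psi|)$. As $c$ and $\beta$ are arbitrary, $v_n\to u$.
\end{proof}

\begin{theorem}\label{thm:dense}
Assume {\rm(H1)--(H3)}. The functions $U^\eta$ with $\eta\in C_c^\infty(\H)$, $\eta\geq0$, are
dense in $\Sol$.
\end{theorem}

\begin{proof}
Any $u\in\Sol$ is the limit of $P_ku$, which is a value function with a continuous threshold. We
approximate this threshold locally uniformly and use Corollary~\ref{cor:cont}.
\end{proof}

\subsection{Borel thresholds}

We now fix $u\in\Sol$. For $x\in\H$ and $a\in A_0(x)$ we define the \textbf{gain}
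$$\Gamma(x,a)=\lambda u(x)-\partial_{b(x,a)}u(x)-l(x,a)$$
whenever the derivative exists. We say that $a$ is \textbf{profitable} at $x$ if the gain exists
and is nonnegative. By Proposition~\ref{prop:sub} and Lemma~\ref{lem:chain},
\begin{equation}\label{nogain}
\Gamma(x,a)\leq0\quad\text{if }\rho(x,a)=0 .
\end{equation}
Let $Z$ be the set of points of $\H$ at which some profitable control has zero velocity.

\begin{lemma}\label{lem:prof}
Let $K\subset\H$ be compact.
\begin{enumerate}
\item[$(i)$] There is a compact set $A_K\subset A$ such that, if $a$ is profitable at $x\in K$,
then some $\tilde a\in A_K$ is profitable at $x$, with $\rho(x,\tilde a)\leq\rho(x,a)$ and
$b(x,\tilde a)=\theta\,b(x,a)$ for some $\theta\in(0,1]$.
\item[$(ii)$] The set $Z$ is closed. If $K\cap Z=\emptyset$, there is $c_K>0$ such that
$|b(x,a)|\geq c_K$ whenever $a$ is profitable at $x\in K$.
\end{enumerate}
\end{lemma}

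\begin{proof}
$(i)$ Let $A_K$ be a compact set containing the controls such that $l_i\leq M(1+|b_i|/\delta)$ for
$i=1,2$ at some point of $K$. If $\alpha_i$ satisfies this inequality at $x$, we keep it and set
$\kappa_i=1$. Otherwise we set $\kappa_i=1+|b_i|/\delta$ and choose, by (H2), a control
$\tilde\alpha_i$ with velocity $b_i/\kappa_i$ and cost at most $M\leq l_i/\kappa_i$. Let
$$\theta=\big(\mu\kappa_1+(1-\mu)\kappa_2\big)^{-1},\qquad\tilde\mu=\theta\mu\kappa_1 .$$
Then $\tilde a\in A_K$, the pull has not increased, $b(x,\tilde a)=\theta b(x,a)$ and
$l(x,\tilde a)\leq\theta l(x,a)$. Since $u\geq0$, we get $\Gamma(x,\tilde a)\geq\theta\Gamma(x,a)$.

$(ii)$ Let $a_n$ be profitable at $x_n\to x$, with $b(x_n,a_n)\to0$. By $(i)$ we may assume that
$a_n\to a$. Since $u$ is locally Lipschitz, $\partial_{b(x_n,a_n)}u(x_n)\to0$. So $a$ is profitable
at $x$ with zero velocity, and $x\in Z$. Both claims follow.
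\end{proof}

\begin{theorem}\label{thm:borel}
Assume {\rm(H1)--(H3)}. A function $u$ belongs to $\Sol$ if and only if $u=U^\eta$ for some
threshold $\eta$. This threshold can be chosen locally bounded, and equal to zero outside a
countable union of Lipschitz curves.
\end{theorem}

\begin{proof}
Every $U^\eta$ belongs to $\Sol$ by Proposition~\ref{prop:value}. Conversely, let $u\in\Sol$.

\smallskip
\noindent\textbf{Step 1: the threshold.}
Let $(x_n)$ be dense in $\R^N$, and let $(X_n,a_n)$ start from $x_n$ and satisfy \eqref{calib}. Let
$Z_0$ be a countable dense subset of $Z$, and
$$\Sigma=Z_0\cup\Big(\H\cap\bigcup_nX_n([0,\infty))\Big).$$
This is a countably $1$-rectifiable Borel set. Let $e(x)\in\H$ be a Borel choice of a unit
approximate tangent vector to $\Sigma$, with $e=0$ on a set of zero length where none is available.
By the locality of approximate tangents and the area formula \cite[Sections 2.10--2.11]{AFP}, every
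locally Lipschitz curve $Y$ satisfies
\begin{equation}\label{tangent}
\dot Y(t)\in\R\,e(Y(t))\quad\text{for a.e. }t\text{ such that }Y(t)\in\Sigma .
\end{equation}
We reset $e$ to $0$ on $Z_0$, and at the points where $\partial_eu$ does not exist. Property
\eqref{tangent} is preserved. Indeed $\dot Y=0$ a.e.\ on $Y^{-1}(Z_0)$, and $\partial_{\dot Y}u(Y)$
exists for a.e.\ $t$.

For $x\in\Sigma$, let $\Pi(x)$ be the set of profitable controls at $x$ whose velocity lies in
$\R e(x)$. We define
$$\eta(x)=\inf_{a\in\Pi(x)}\rho(x,a)\quad\text{if }x\in\Sigma\text{ and }\Pi(x)\neq\emptyset,
\qquad\eta(x)=0\quad\text{otherwise.}$$
When $b\in\R e$, the gain is $\lambda u-(b\cdot e)\,\partial_eu-l$. So $\Pi(x)$ is defined by
conditions which are closed in $(x,e,\partial_eu,a)$. By Lemma~\ref{lem:prof}$(i)$, for $x\in K$
the infimum can be taken over $\Pi(x)\cap A_K$. It is therefore attained and locally bounded. With
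the convention $\inf\emptyset=+\infty$, it is a lower semi-continuous function of
$(x,e(x),\partial_eu(x))$. Hence $\eta$ is Borel.

\smallskip
\noindent\textbf{Step 2: $u\leq U^\eta$.}
Let $(Y,a)$ be a trajectory of finite cost with $\rho\leq\eta$ a.e.\ on $\{Y\in\H\}$. We claim that
$\lambda u(Y)-\frac d{dt}u(Y)\leq l$ a.e. Off $\H$ this is Lemma~\ref{lem:chain}. On $\H$ it means
$\Gamma(Y,a)\leq0$. Suppose that $\Gamma(Y,a)>0$ on a set of times of positive measure. By
\eqref{nogain}, at almost all these times $0<\rho\leq\eta(Y)$. So $Y\in\Sigma$, and $a\in\Pi(Y)$ by
\eqref{tangent}. Slowing $a$ down slightly keeps it in $\Pi(Y)$ and makes its pull smaller than
$\eta(Y)$. This contradicts the definition of $\eta$, and proves the claim. Integrating and using
\eqref{tail}, we obtain $u\leq U^\eta$.

\smallskip
\noindent\textbf{Step 3: equality on $Z$.}
Let $w=U^\eta-u$. This function is continuous, nonnegative and $o(|\psi|)$. At $x\in Z_0$, the set
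$\Pi(x)$ is nonempty and consists of controls with zero velocity. Resting at $x$ with one of least
pull is allowed, and costs $l/\lambda\leq u(x)$. So $w=0$ on $Z_0$, and by continuity on $Z$.

\smallskip
\noindent\textbf{Step 4: equality everywhere.}
It is enough to prove that $w(x_n)=0$ when $x_n\notin Z$. Write $X=X_n$, and let $T\in(0,\infty]$
be the first time at which $X$ meets $Z$. We are going to follow the same path at another speed.

For a.e.\ $t<T$ with $X(t)\in\H$, we have $a_n(t)\in\Pi(X(t))$ by \eqref{calib} and
\eqref{tangent}. At these times we select measurably a control $\tilde a(t)\in\Pi(X(t))$ with pull
$\eta(X(t))$. By Lemma~\ref{lem:prof}$(i)$, we can do so with $\tilde a(t)$ bounded when $X(t)$ is
bounded. Since $X(t)\notin Z$, both controls have nonzero velocity, and so
$$b(X(t),\tilde a(t))=c(t)\dot X(t),\qquad c(t)\neq0 .$$
In fact $c(t)>0$. Otherwise, since $\xi\mapsto\partial_\xi u$ is linear on $\R e$, mixing $a_n(t)$
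and $\tilde a(t)$ would give a profitable control with zero velocity. When $X(t)\notin\H$ we put
$\tilde a=a_n$ and $c=1$.

By Lemma~\ref{lem:prof}$(ii)$, $c$ and $1/c$ are bounded on compact subsets of $[0,T)$. Let
$s(t)=\int_0^tdt'/c(t')$ and $Y(s(t))=X(t)$. With the control $\tilde a$, $Y$ is a trajectory which
respects the threshold $\eta$ and satisfies \eqref{calib}. Its discounted cost on $[0,s(t)]$ is
therefore at most $u(x_n)-e^{-\lambda s(t)}u(X(t))$. By dynamic programming,
\begin{equation}\label{final}
w(x_n)\leq e^{-\lambda s(t)}w(X(t))\quad\text{for all }t<T .
\end{equation}
If $s(T^-)=\infty$, the right-hand side tends to $0$ by \eqref{tail}, applied to $Y$. If
$s(T^-)<\infty$, then \eqref{tail} shows that $X([0,T))$ is bounded. Its closure must meet $Z$:
otherwise $T=\infty$ and, by Lemma~\ref{lem:prof}$(ii)$, $c$ is bounded, so that $s(T^-)=\infty$.
Hence $\inf_{t<T}w(X(t))=0$ by Step 3. In both cases \eqref{final} gives $w(x_n)=0$.
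\end{proof}

%==================================================
\section{The size and the shape of the set of solutions}\label{sec:shape}
%==================================================

\subsection{Free traces}

\begin{theorem}\label{thm:free}
Assume {\rm(H1)--(H3)}, $N\geq2$ and $U^-\neq U^+$. There are an open ball $\Delta$ of $\H$, a
function $\phi\in C^\infty(\H)$ and $\theta>0$ with the following property. For every Lipschitz
function $\zeta$ on $\H$ with $\|\zeta\|_\infty+\|D'\zeta\|_\infty\leq\theta$, some $u\in\Sol$
satisfies $u=\phi+\zeta$ on $\Delta$.
\end{theorem}

\begin{proof}
\textbf{Step 1: a strict subsolution on which $H_T$ is positive.}
By Corollary~\ref{cor:cont}, there is a constant toll $\tau>0$ such that $v=V^\tau\neq U^+$. For
small $\beta$, the function $z_0=(1-\beta)U^++\beta\psi$ satisfies $2m:=\max(z_0-v)>0$. It tends to
$-\infty$ at infinity, and satisfies Proposition~\ref{prop:sub}$(ii)$ by convexity.

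Let $z$ be a mollification of $z_0$ in the variables $x'$, at a scale less than $1$. There is an
open ball $B$, independent of this scale, outside which $z\leq-1$. If the scale is small, then
$\max(z-v)\geq m$ and, by Jensen's inequality, $H_i[z]$ and $H_T^0[z]$ are at most $\lambda m/2$ in
$B$. Let $\phi=z-\max(z-v)$. Its trace on $\H$ is smooth, it touches $v$ from below at some
$x_0\in B$, and
$$H_i[\phi]\leq-\lambda m/2\ \text{ a.e. in }B\cap\Omega_i,\qquad
H_T^0[\phi]\leq-\lambda m/2\ \text{ on }B\cap\H .$$
We claim that $x_0\in\H$ and $H_T[\phi](x_0)\geq\tau$. Otherwise, for small $\e>0$, $\phi+\e$ would
be a subsolution near $x_0$ for the penalty given by $\tau$, against Lemma~\ref{lem:lcr}.

\smallskip
\noindent\textbf{Step 2: a solution above $\phi+\zeta$.}
Let $g(x)=\phi(x)+\zeta(x')$. If $\theta$ is small, then $H_i[g]\leq0$ and $H_T^0[g]\leq0$ in $B$,
and $g<0$ outside $B$. We have $P_kg\geq g$. Indeed, a positive maximum of $g-P_kg$ would lie in
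$B$, the threshold $k(P_kg-g)^+$ would vanish near it, and Lemma~\ref{lem:lcr} would be violated.

Let $u\in\Sol$ be the limit of $P_kg$ along a sequence $k\to\infty$. Then $u\geq g$. On compact
subsets of $\H\cap\{u>g\}$ the thresholds tend uniformly to infinity, so that
\begin{equation}\label{offcontact}
H_T[u]\leq0\quad\text{a.e. on }\H\cap\{u>g\}.
\end{equation}
Since $g\leq v+\theta$ and $v$ is $0$-superoptimal, Proposition~\ref{prop:gcr} gives
$u\leq v+\theta$. Therefore the trace $f$ of $u-g$ satisfies $f\geq0$ and $f(x_0)\leq2\theta$. It
has a Lipschitz bound $L>0$ on $\H\cap B_1(x_0)$ which does not depend on $\zeta$.

\smallskip
\noindent\textbf{Step 3: the contact set contains a fixed ball.}
Let $q_0=D'\phi(x_0)$. By convexity there is $\xi\in\H$ such that
$$H_T(x_0,\phi(x_0),q)\geq\tau-\xi\cdot(q-q_0)\quad\text{for all }q .$$
We insert $q=D'u=D'f+D'g$, and use \eqref{offcontact}, $u\geq g$ and the continuity of $H_T$. We
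find $R\in(0,1)$ such that, for all small $\theta$,
$$\xi\cdot D'f\geq\tau/2\quad\text{a.e. on }\{f>0\}\cap B_R(x_0).$$
Fix $t>0$ with $t|\xi|<R/2$. Let $\Delta$ be the ball of $\H$ with center $x_0-t\xi$ and radius
$\min\{R/2,\tau t/(4L)\}$. Suppose that $f(y)>0$ for some $y\in\Delta$. Then $s\mapsto f(y+s\xi)$
stays positive and increases at a rate at least $\tau/2$ on $[0,t]$. Hence
$$\tau t/2\leq f(y+t\xi)\leq f(x_0)+\tau t/4\leq2\theta+\tau t/4 .$$
This is impossible if $\theta<\tau t/8$. So $u=g$ on $\Delta$.
\end{proof}

\subsection{The Hilbert cube}

We need two properties of tolls. The first one is a gluing property. The second says that if
raising the toll by a constant has no effect, then singular controls were already useless.

\begin{lemma}\label{lem:toll}
Let $\tau,\tau'$ be tolls.
\begin{enumerate}
\item[$(i)$] If $V^\tau=V^{\tau'}=w$, then $V^{\max\{\tau,\tau'\}}=w$.
\item[$(ii)$] If $V^{\tau+\gamma}=V^\tau$ for some constant $\gamma>0$, then $V^\tau=U^+$.
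\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Let $V=V^{\max\{\tau,\tau'\}}$, so that $V\geq w$. If $V\neq w$, take $\beta$ small and
$z=(1-\beta)V+\beta\psi$. Then $z-w$ has a positive maximum $m$ at some point $x$. If $x\in\H$, we
may assume $\tau(x)\geq\tau'(x)$, and then $\max\{\tau,\tau'\}\leq\tau+\lambda m/2$ near $x$. So,
whether or not $x\in\H$, the function $z-m/2$ is a subsolution near $x$ for the penalty given by
$\tau$. As $w=V^\tau$, this contradicts Lemma~\ref{lem:lcr}.

$(ii)$ For fixed $x$, the function $s\mapsto V^{\tau+s}(x)$ is an infimum of nondecreasing affine
functions on $[0,\infty)$. It is thus concave and nondecreasing. Being constant on $[0,\gamma]$, it
is constant on $[0,\infty)$. Its limit at infinity is $U^+(x)$ by Corollary~\ref{cor:cont}.
\end{proof}

We use two classical results. By Dugundji's extension theorem \cite{Dug}, a retract of a Fr\'echet
space is an absolute retract. By Toru\'nczyk's theorem \cite{Tor}, a compact metric absolute
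retract is homeomorphic to the Hilbert cube if, for every $\e>0$, it has two continuous self-maps
which are $\e$-close to the identity and have disjoint images.

\begin{theorem}\label{thm:cube}
Assume {\rm(H1)--(H3)}. Then $\Sol$ is a compact retract of $C(\R^N)$, and:
\begin{enumerate}
\item[$(i)$] if $U^-=U^+$, then $\Sol$ is a single point;
\item[$(ii)$] if $U^-\neq U^+$ and $N=1$, then $\Sol$ is homeomorphic to $[0,1]$;
\item[$(iii)$] if $U^-\neq U^+$ and $N\geq2$, then $\Sol$ is homeomorphic to $[0,1]^{\mathbb N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\dist$ be a metric for locally uniform convergence such that
$\dist(f,g)\leq\|f-g\|_\infty$. Consider the map which is the identity on $\Sol$ and sends
$g\notin\Sol$ to $Q_kg$, with $k=1/\dist(g,\Sol)$. It is continuous by
Proposition~\ref{prop:pen}. So $\Sol$ is a retract of $C(\R^N)$, and in particular it is connected.
Case $(i)$ is clear. If $N=1$, the map $u\mapsto u(0)$ is injective on $\Sol$ by
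Proposition~\ref{prop:gcr}, which gives $(ii)$. We now prove $(iii)$. Fix $\e>0$.

\smallskip
\noindent\textbf{Step 1: moving away from $U^+$.}
By Proposition~\ref{prop:pen} and compactness, we can fix $k$ such that $\dist(Q_ku,u)<\e/2$ for
all $u\in\Sol$. The toll $\tau_u=k(u-Q_ku)^+$ depends continuously on $u$, and $Q_ku=V^{\tau_u}$.

We have $Q_ku\neq U^+$. Otherwise $\tau_u=0$ because $u\leq U^+$, and then $U^+=Q_ku=V^0=U^-$. By
compactness, $d_0=\min_{u\in\Sol}\dist(Q_ku,U^+)>0$.

\smallskip
\noindent\textbf{Step 2: two oscillating tolls.}
Fix $\gamma>0$ with $4\gamma/\lambda<\min\{\e,d_0\}$. Since $N\geq2$, the coordinate $x_1$ is
tangent to $\H$. We define continuous maps $F_n^\pm:\Sol\to\Sol$ by
$$F_n^\pm(u)=V^{\tau_u+\gamma\pm\gamma\sin(nx_1)} .$$
From the definition of the value functions, $0\leq F_n^\pm(u)-Q_ku\leq2\gamma/\lambda$. So both
maps are $\e$-close to the identity, and their images stay at distance at least $d_0/2$ from $U^+$.

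\smallskip
\noindent\textbf{Step 3: the images are disjoint for large $n$.}
Otherwise, along a subsequence, $w_n=F_n^+(u_n)=F_n^-(u_n')$, where $u_n$ and $u_n'$ converge in
$\Sol$ and $w_n\to w\neq U^+$. The two tolls which give $w_n$ are
$\bar\tau_n\pm(h_n+\gamma\sin(nx_1))$, where
$$\bar\tau_n=\gamma+\tfrac12(\tau_{u_n}+\tau_{u_n'}),\qquad h_n=\tfrac12(\tau_{u_n}-\tau_{u_n'}).$$
Both $\bar\tau_n$ and $h_n$ converge locally uniformly. Let $\bar\tau\geq\gamma$ be the limit of
$\bar\tau_n$.

The larger of the two tolls is at least $\bar\tau_n$. By Lemma~\ref{lem:toll}$(i)$ we get
$V^{\bar\tau_n}\leq w_n$, and in the limit $V^{\bar\tau}\leq w$.

On the other hand, $w_n$ is a subsolution for both tolls. So a.e.\ on $\H$,
$$H_T[w_n]\leq\bar\tau_n-|h_n+\gamma\sin(nx_1)|
\leq\bar\tau_n-\big(h_n+\gamma\sin(nx_1)\big)\sin(nx_1).$$
Locally, the right-hand side converges weakly$^*$ in $L^\infty$ to $\bar\tau-\gamma/2$, and $D'w_n$
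converges weakly$^*$ to $D'w$. We integrate against nonnegative test functions and use the weak
lower semi-continuity of convex integrals. This gives $H_T[w]\leq\bar\tau-\gamma/2$ a.e. Also
$H_T^0[w]\leq0$, since $w\in\Sol$. So $w$ is a subsolution for the toll $\bar\tau-\gamma/2$, and
Proposition~\ref{prop:gcr} yields
$$w\leq V^{\bar\tau-\gamma/2}\leq V^{\bar\tau}\leq w .$$
By Lemma~\ref{lem:toll}$(ii)$, $w=U^+$, which is a contradiction. Toru\'nczyk's theorem ends the
proof.
\end{proof}

%==================================================
\section{Application to a quadratic example}\label{sec:ex}
%==================================================

We end with a case in which $\Sol$ can be written down. Take $\lambda=1$, $A_i=\R^N$,
$b_i(x,\alpha)=\alpha$ and
$$l_1=\tfrac12|\alpha-e_N|^2+|x_N|,\qquad l_2=\tfrac12|\alpha+e_N|^2+|x_N| .$$
Then
$$H_1=r+\tfrac12|p|^2-p_N-|x_N|,\qquad H_2=r+\tfrac12|p|^2+p_N-|x_N| ,$$
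and $\ell=\frac12+|x_N|$. Hypotheses (H1)--(H3) hold with $\psi=-1-|x|^2/2$. By symmetry and
convexity, the minimum in \eqref{minmax} is attained at $s=0$, so that
\begin{equation}\label{exHT}
H_T^\eta(x,r,q)=r+\tfrac12|q|^2-\tfrac12\big((1-\eta)^+\big)^2 .
\end{equation}

\begin{proposition}
In this example, $\Sol$ consists exactly of the functions
$$u_f(x)=\tfrac12+|x_N|-\tfrac12\sup_{y\in\H}\Big(\big(f(y)-|x-y|\big)^+\Big)^2,$$
where $f:\H\to[0,1]$ is $1$-Lipschitz. If $N\geq2$ and $f(y)=(1-|y|)^+$, then $u_f$ is not of the
form $U^\eta$ with $\eta\in C(\H;[0,\infty))$.
\end{proposition}

\begin{proof}
The function $F(x)=\sup_y(f(y)-|x-y|)^+$ is $1$-Lipschitz and equals $f$ on $\H$. We compute
\begin{equation}\label{exsub}
H_i[u_f]=\tfrac12F^2\big(|DF|^2-1\big)\leq0,\qquad H_T^0[u_f]=\tfrac12f^2\big(|D'f|^2-1\big)\leq0 .
\end{equation}
So $u_f$ is a subsolution by Proposition~\ref{prop:sub}. In $\Omega_i$ it is a continuous infimum
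of classical solutions, hence a supersolution. On $\H$ we have $\max\{H_1,H_2\}\geq u_f\geq0$ for
every $p$. Thus $u_f\in\Sol$.

Conversely, if $u\in\Sol$, then $0\leq u\leq\frac12$ on $\H$. Let $f=\sqrt{1-2u}$ on $\H$. The
inequality $H_T^0[u]\leq0$ says that $|D'f|\leq1$ a.e.\ on $\{f>0\}$, so $f$ is $1$-Lipschitz.
Since $u$ and $u_f$ have the same trace, they coincide. In particular $U^+=u_0$ and $U^-=u_1$.

For $f(y)=(1-|y|)^+$, \eqref{exsub} gives $H_T^0[u_f]=0$ a.e. If $u_f=U^\eta$ with $\eta$
continuous, then $H_T^{\eta(x)}[u_f]\leq0$ a.e.\ by Proposition~\ref{prop:value}. By \eqref{exHT}
this forces $\eta\equiv0$. Then $u_f=U^+=u_0$, which is false.
\end{proof}

By translation invariance, constant thresholds give constant functions $f$. So in this example the
path built in \cite{CRS} consists of the constants, while $\Sol$ corresponds to all $1$-Lipschitz
functions from $\H$ to $[0,1]$.

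\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded Variation and Free
Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{Aro} N. Aronszajn, Le correspondant topologique de l'unicit\'e dans la th\'eorie des
\'equations diff\'erentielles, \emph{Ann. of Math.} 43 (1942), 730--738.

\bibitem{AF} J.-P. Aubin, H. Frankowska, \emph{Set-Valued Analysis}, Birkh\"auser, 1990.

\bibitem{BCD} M. Bardi, I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of
Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, 1997.

\bibitem{BBC} G. Barles, A. Briani, E. Chasseigne, A Bellman approach for two-domains optimal
control problems in $\R^N$, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 710--739.

\bibitem{BBCI} G. Barles, A. Briani, E. Chasseigne, C. Imbert, Flux-limited and classical viscosity
solutions for regional control problems, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018),
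1881--1906.

\bibitem{BC} G. Barles, E. Chasseigne, \emph{On Modern Approaches of Hamilton-Jacobi Equations and
Control Problems with Discontinuities}, Birkh\"auser, 2024; arXiv:1812.09197.

\bibitem{CS} P. Cardaliaguet, P. E. Souganidis, An optimal control problem of traffic flow on a
junction, arXiv:2312.15418.

\bibitem{CRS} E. Chasseigne, R. C. Reis, S. Sastre-Gomez, Unbounded Hamilton-Jacobi-Bellman
equations with one co-dimensional discontinuities, arXiv preprint, May 2024.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, \emph{Nonsmooth Analysis
and Control Theory}, Springer, 1998.

\bibitem{CL} M. G. Crandall, P.-L. Lions, Viscosity solutions of Hamilton-Jacobi equations,
\emph{Trans. Amer. Math. Soc.} 277 (1983), 1--42.

\bibitem{Dug} J. Dugundji, An extension of Tietze's theorem, \emph{Pacific J. Math.} 1 (1951),
353--367.

\bibitem{IM1} C. Imbert, R. Monneau, Flux-limited solutions for quasi-convex Hamilton-Jacobi
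equations on networks, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 50 (2017), 357--448.

\bibitem{IM2} C. Imbert, R. Monneau, Quasi-convex Hamilton-Jacobi equations posed on junctions: the
multi-dimensional case, \emph{Discrete Contin. Dyn. Syst.} 37 (2017), 6405--6435.

\bibitem{Ishii} H. Ishii, Hamilton-Jacobi equations with discontinuous Hamiltonians on arbitrary
open sets, \emph{Bull. Fac. Sci. Engrg. Chuo Univ.} 28 (1985), 33--77.

\bibitem{Tor} H. Toru\'nczyk, On CE-images of the Hilbert cube and characterization of
$Q$-manifolds, \emph{Fund. Math.} 106 (1980), 31--40.

\end{thebibliography}

\end{document}
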